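# Conditionally Tight Bounds for Leave-k-Out Prediction in Weighted Signed Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—The fairness and goodness scores of Kumar, Spezzano, Subrahmanian and Faloutsos predict edge weights in weighted signed networks. Their algorithm is guaranteed one bit of accuracy per sweep over the m edges, and it is evaluated by deleting edges and recomputing the scores. We ask whether either cost can be avoided. On a fixed rational rating scale and for fixed k, we compute all leave-k-out predictions to t = O(m) bits in time O(m^{k+1}t). We then show that this is optimal up to a factor m^{o(1)}, even for the signs alone, unless satisfiability of branching programs has an algorithm exponentially faster than exhaustive search. The lower bound holds on every such scale containing −1, +1 and a third value. It covers t = 2 log₂ m for k ≥ 1, and t = m^δ for k ≥ 0 and 0 < δ ≤ 1. Under the same assumption, one exact sign therefore takes essentially quadratic time, and all exact leave-one-out signs take essentially cubic time. For the scale {−1, 0, +1} we also prove an unconditional streaming lower bound at high precision, tight up to logarithmic factors.**

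## I. Introduction

In a weighted signed network (WSN), users rate one another on a scale from −1 to +1. A Bitcoin trader may mark one partner as a fraud, another as fully reliable, and a third as somewhat reliable. Kumar et al. [1] give each user a *fairness* f and a *goodness* g, and predict the missing rating of v by u to be f(u)g(v). Their Fairness-Goodness Algorithm (FGA) has error O(2^{−t}) after t sweeps over the edges.

Using this predictor involves more than one run. To test it on an edge, that edge must first be hidden, as in Experiment 1 of [1]. To train a regression on top of it, a second edge is hidden too, as in Experiment 2. Done exhaustively, these protocols call FGA about m and m² times. Since FGA is a contraction and the networks barely differ, one would hope to share almost all of this work. Since its equations are piecewise linear, one might also hope to gain many bits per sweep.

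We show that, in the worst case and under a standard hypothesis, neither is possible. Throughout, ratings come from a fixed finite set of rationals.

(i) **Upper bound.** All leave-k-out predictions can be computed to t = O(m) bits in time O(m^{k+1}t), including the cost of long arithmetic. Exact signs take time O(m^{k+2}).

(ii) **Matching conditional lower bound.** Suppose that the scale contains ±1 and a third value, and that branching program satisfiability is hard (Hypothesis 1). Then time m^{k+1−o(1)}t is necessary for t = m^δ with 0 < δ ≤ 1. For k ≥ 1 it is already necessary at additive error m^{−2}.

(iii) **Both restrictions matter.** For k ≥ 1, recomputation can be beaten at error m^{−θ} with θ < 1. For k ≥ 2, it can be beaten at any inverse polynomial error if all ratings are ±1. Under the hypothesis, one extra rating level thus makes leave-two-out prediction harder by a factor m^{1−o(1)}.

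(iv) **Unconditional lower bound.** Take n vertices, the scale {−1, 0, 1}, and C log² n ≤ t ≤ n. A streaming algorithm that finds one prediction to t bits needs passes × memory = Ω(nt/log² n).

## II. Related Work

**Fairness and Goodness.** Geometric convergence is proved in [1], and for related scores in [3], [4]. Lizurej, Michalak and Dziembowski [2] axiomatize FGA and show that choosing an optimal attack on it is NP-hard and W[2]-hard. Their hardness concerns the search for edges to change. *We bound the cost of evaluating the predictor, for which we know of no earlier superlinear lower bound.* For linear scores there are query lower bounds for single entries [5], which cannot exceed the input size, and lower bounds for explicitly maintaining PageRank [6].

**Fine-Grained Complexity.** Our hypothesis comes from Abboud, Hansen, Vassilevska Williams and Williams [7]. We do not assume the Exponential Time Hypothesis or its strong form, a distinction that matters given the subexponential Hamiltonicity algorithm announced in [8]. Listing partial assignments goes back to Williams [9], and has been applied to sensitivity problems [10] and neural networks [11]. Lincoln and Vyas [12] reduce satisfiability to cycle detection. *Our reduction makes three costs multiply: the deletions, the edges and the bits.*

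**Borrowed Techniques.** The sum-of-squares test in Lemma 3 is Behrend's idea [13]. Our use of it follows the Subset Sum reduction of [14] and the cycle construction of [15]. The two delay lines in Lemma 2 follow reductions for automata and counter systems [16], [17], and iterating the tent map with ReLU gates is standard [18]. Our algorithms adapt iterative refinement with short residuals [19] and local push [20]. *The ingredient specific to FGA is Lemma 1: its feedback can be cancelled exactly, so that a WSN runs a feed-forward circuit controlled by edge deletions.*

## III. Preliminaries

A WSN is a directed graph G = (V, E, W) with n vertices and m edges. Its weights lie in a *scale* S, a fixed finite set of rationals in [−1, 1]. The scores are the unique solution [1] of

$$g(v)=\frac1{|in(v)|}\sum_{u\in in(v)}f(u)W(u,v),\tag{1}$$

$$f(u)=1-\frac1{2|out(u)|}\sum_{v\in out(u)}|W(u,v)-g(v)|.\tag{2}$$

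A score whose sum is empty equals 1. Always 0 ≤ f ≤ 1 and |g| ≤ 1.

We call S *graded* if it contains −1, +1 and some other value. The Bitcoin and Epinions rating scales in [1] are graded. We write a₊ = max(a, 0) and a₋ = (−a)₊. Logarithms are binary, and time is measured on a RAM with words of logarithmic length.

**The problem.** Fix k ≥ 1. *Leave-k-out prediction to t bits* asks, for every set F of k edges and every (u, v) ∈ F, for the value f(u)g(v) in G − F, within 2^{−t}. For k = 0 it asks for the prediction on one given pair in G.

The *sign version* asks only for signs, and allows any answer when the prediction has magnitude at most 2^{−t}. Solving the full problem solves the sign version. A randomized algorithm must get each answer right with probability at least 2/3.

**The hypothesis.** A nondeterministic branching program of size s ≥ N on N variables has L ≤ s steps and at most s states per layer. Each step reads one variable, and each of its transitions is labeled by that variable or its negation. An assignment is accepted if some path from the start state to the accepting state has only true labels.

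*Hypothesis 1 (**Branching Program Hypothesis** [7]):* There is no η > 0 for which satisfiability of such programs of size $2^{o(\sqrt N)}$ can be decided in randomized time $O(2^{(1-\eta)N})$.

A refutation would, in particular, give an exponential speedup for satisfiability of all polynomial-size Boolean formulas.

## IV. Algorithms

We state the results in this and the next two sections. ***All proofs are in Appendix A.***

### A. One Bit per Sweep

Run directly, FGA makes about t sweeps with t-bit numbers. The long numbers can be avoided.

*Theorem 1 (**Upper Bound Theorem**):* Fix a scale and k ≥ 0. For t = O(m), leave-k-out prediction to t bits takes deterministic time O(m^{k+1}t). The exact signs take time O(m^{k+2}). For k = 0 and t ≤ n, it suffices to make O(t) passes over the edges with O(n log n) bits of memory.

### B. When Recomputation Can Be Avoided

*Proposition 1 (**Coarse Accuracy**):* Fix a scale and k ≥ 1. For t = O(log m), leave-k-out prediction to t bits takes time O(m log m + m^k 2^t).

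*Proposition 2 (**Signs Without Weights**):* Fix k ≥ 2 and S = {−1, 1}. For t = O(log m), leave-k-out prediction to t bits takes time O(m² log m + m^k).

## V. Construction: Networks as Circuits

### A. Cancelling the Feedback

A user who rates two vertices normally passes influence between them in both directions. An intermediate rating lets us remove one direction.

*Example 1:* Two users rate v with 1/2 and v′ with −1. A third rates both with +1. If g(v′) rises by ε, the first two each lose ε/4 in fairness and the third gains ε/4. Their total contribution to (1) at v changes by 2·(1/2)·(−ε/4) + ε/4 = 0. Their contribution at v′ still depends on |g(v) − 1/2|. □

A *circuit* is an acyclic graph whose nodes are *gates*, *switches* and *outputs*. Switches have no incoming wires, and outputs have no outgoing wires. Each switch is paired with its own output.

Every wire has an integer coefficient $a_{uv}$, and every node has a *denominator* $K_v$. Gates and outputs also have integer constants $c_v$. Given values $o_u$ for the switches, the *input* of a gate or output, and the *value* of a gate, are

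$$I_v=c_v+\sum_u a_{uv}o_u,\qquad o_v=(I_v)_+/K_v .$$

The *load* of a node is the sum of the magnitudes of its constant and of the coefficients on all its wires.

*Lemma 1 (**Simulation Lemma**):* For each graded scale there are a power of two κ and a positive integer Q with the following property. Take a circuit with $K_v=\kappa\ell_v$, where $\ell_v$ is a positive integer at least twice the load of v. In time $O(\sum\ell_v)$ one can build a WSN with $O(\sum\ell_v)$ edges. It has a vertex for each output and, for each switch, an edge ending at the paired output.

Delete any set F of these switch edges. Then there are switch values, equal to 0 if the edge is deleted and lying in $[-1,-1/(QK_v)]$ otherwise, such that:

1. $g(v)=I_v/K_v$ for every output v that is unpaired or whose edge is in F;
2. f(u) ≥ 1/2 for the tail u of every edge in F.

### B. Spending Precision

One long number can carry many computations, and a single sign can report on all of them.

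*Lemma 2 (**Trace Lemma**):* Let K ≥ 2 be a power of two and Λ = K^d for an integer d ≥ 2. Let M be an h × h nonnegative integer matrix whose entries sum to at most Λ/4. Suppose a circuit has h source gates, with denominator K and no inputs, and h sink gates. Suppose that giving each source i the value Λ^{−i} gives sink j the value $K^{-T}\sum_iM_{ij}\Lambda^{-i}$.

Then one can add O(T + h log Λ) gates, not depending on M, so that a fixed linear form Y in three gates is positive if tr M > 0 and negative otherwise. Moreover $|Y|\ge K^{-O(T+h\log\Lambda)}$. The new gates have denominator K, bounded load and constants in {0, 1}. All new coefficients have magnitude at most 4.

### C. Encoding Two Assignments in the Space of One

*Lemma 3 (**Walk Lemma**):* Fix an integer r. Take a branching program of size $s=2^{o(N)}$ on variables (x, y, z), where x and y have b bits each and r divides b. One can build, in time nearly linear in its size, a layered digraph with these properties:

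1. It has at most s + r steps, $2^{(1+3/r)b+o(N)}$ vertices and arcs, and degrees $O(s2^{b/r})$.
2. Some arcs are labeled by literals of z. Each x has its own vertex src(x) in the first layer and snk(x) in the last.
3. For all x and z, a path from src(x) to snk(x) with only true labels exists if and only if the program accepts (x, y, z) for some y.

## VI. Lower Bounds

*Theorem 2 (**Recomputation Theorem**):* Assume Hypothesis 1, and fix a graded scale, k and η > 0. No randomized algorithm solves the sign version of leave-k-out prediction to t bits in time O(m^{k+1−η}t), in either of these cases:

(a) k ≥ 1 and t = ⌈2 log m⌉;

(b) k ≥ 0 and t = ⌈m^δ⌉, for a fixed 0 < δ ≤ 1.

Table I combines Theorems 1 and 2. The bounds for exact signs use δ = 1.

TABLE I
RUNNING TIME ON A GRADED SCALE. THE LOWER BOUNDS ASSUME HYPOTHESIS 1.

| Task | Upper bound | Lower bound |
|---|---|---|
| One prediction to m^δ bits | O(m^{1+δ}) | m^{1+δ−o(1)} |
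| One exact sign | O(m²) | m^{2−o(1)} |
| Leave-one-out, error m^{−2} | O(m² log m) | m^{2−o(1)} |
| Leave-one-out, exact signs | O(m³) | m^{3−o(1)} |
| Leave-two-out, error m^{−2} | O(m³ log m) | m^{3−o(1)} |

For algorithms that sweep over the edges with limited memory, no hypothesis is needed.

*Theorem 3 (**Streaming Theorem**):* Let S = {−1, 0, 1} and C log² n ≤ t ≤ n, for a sufficiently large constant C. Suppose a randomized algorithm solves the sign version for k = 0 to t bits on all n-vertex WSNs, using p passes over an arbitrarily ordered edge stream and b bits of memory. Then pb = Ω(nt/log² n).

Theorem 1 matches this within a factor O(log³ n).

## VII. Conclusion

This paper has the following contributions:

• **Simulation:** On any graded scale, the FGA equations run ReLU circuits exactly, up to known scaling.

• **Conditional optimality:** On such scales and under Hypothesis 1, leave-k-out prediction has complexity m^{k+1±o(1)}t at the precisions of Theorem 2.

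• **Unconditional optimality:** In the setting of Theorem 3, with memory nearly linear in n, FGA's number of sweeps is optimal up to polylogarithmic factors.

These are worst-case bounds, and real networks may be easier. For k ≥ 1 and under the hypothesis, recomputation becomes necessary somewhere between log m and 2 log m bits. We leave the exact threshold open.

## Appendix A: Proofs

### Proof for Theorem 1: Upper bound

It suffices to find all scores of one network in time O(mt), since we can repeat this for each F. Let q be a common denominator of S, and put ω = qW. Write $d_v$ for an in-degree and $d_u$ for an out-degree.

*Rounded iteration.* Start from f₀ = g₀ = 1. In round j apply (1) and then (2), rounding each result down to a multiple of 2^{−j}/q. In the maximum norm,

$$\|g_j-g\|\le\|f_{j-1}-f\|+2^{-j},\qquad \|f_j-f\|\le\tfrac12\|g_j-g\|+2^{-j}.$$

By induction both errors are at most (3j + 2)2^{−j}, so J = O(t) rounds suffice. Consider the integers $\hat f_j=q2^jf_j$ and $\hat g_j=q2^jg_j$. Their increments $\Delta\hat f_j=\hat f_j-2\hat f_{j-1}$ and $\Delta\hat g_j=\hat g_j-2\hat g_{j-1}$ have magnitude at most U = 9qJ.

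*Short state.* Put $e_j(v,\omega)=2^j\omega-\hat g_j(v)$. The rounding remainders are

$$R_j(v)=2\sum_u\omega_{uv}\hat f_{j-1}(u)-qd_v\hat g_j(v)\in[0,qd_v),$$

$$R'_j(u)=2d_u\big(q2^j-\hat f_j(u)\big)-\sum_v|e_j(v,\omega_{uv})|\in[0,2d_u).$$

Compute round 1 directly. For j ≥ 2,

$$qd_v\Delta\hat g_j+R_j=2R_{j-1}+2\sum_u\omega_{uv}\Delta\hat f_{j-1}(u),$$

$$2d_u\Delta\hat f_j+R'_j=2R'_{j-1}-\sum_v\big(|e_j|-2|e_{j-1}|\big).$$

Division with remainder therefore gives the new increments and remainders.

Only the $e_j$ remain long, and they satisfy $e_j=2e_{j-1}-\Delta\hat g_j$. If $|e_{j-1}|\ge U$, then $e_j$ has the same sign, $|e_j|\ge U$, and $|e_j|-2|e_{j-1}|=-\mathrm{sign}(e_{j-1})\Delta\hat g_j$. So we may store each $e_j$ clipped to [−U, U] without changing any increment.

A round now takes two passes, O(m) time and O(1) words per vertex. Carry propagation assembles a score from its increments in time O(J). Multiplying two scores takes time O(t²) = O(mt). In a stream, we retain past increments only for the queried pair.

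*Exact signs.* Fix the signs of W(u, v) − g(v) at the solution and clear denominators. Then (1)–(2) become an integer linear system. It is nonsingular, since a homogeneous solution has ‖g‖ ≤ ‖f‖ ≤ ‖g‖/2. A row for degree d ≥ 1 has ℓ₁-norm at most 3qd ≤ (6q)^d. Hence the determinant has magnitude at most (6q)^{2m}. Every nonzero score has magnitude at least (6q)^{−2m}, so t = O(m) determines all signs. ∎

### Proof for Proposition 1: Coarse accuracy

Let ε = 2^{−t}/10. Compute the scores of G within ε/(10m) on a dyadic grid of O(log m) bits, and store the sums in (1)–(2). The *defect* D of a score is its degree d times the absolute difference between the two sides of its equation. Let Ψ be twice the total goodness defect plus three times the total fairness defect. After F is deleted, Ψ = O(1), and only endpoints of F can have D > εd.

While some score has D > εd, reset it to its right-hand side, with rounding error at most ε/10, and update its neighbors' sums. This takes time O(d). Its defect falls by at least 0.9D, and the score moves by at most 1.1D/d.

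A goodness update thus adds at most 0.55D to the fairness defects, and a fairness update adds at most 1.1D to the goodness defects. In both cases Ψ falls by at least 0.15D > 0.15εd. The process therefore stops in time O(1/ε).

At that point the maximum errors satisfy $e_g\le e_f+\varepsilon$ and $e_f\le e_g/2+\varepsilon$, so both are at most 4ε. Output the predictions, undo the changes, and take the next F. ∎

### Proof for Proposition 2: Signs without weights

For W = ±1 we have |W − g| = 1 − Wg. Clearing denominators gives a linear system Hξ = c. By the contraction above, ‖H^{−1}‖∞ = O(1), and O(log m) iterations per column give H^{−1} to any fixed inverse polynomial accuracy.

Deleting F changes at most 2k entries of c. It replaces H by $H'=H+P\Delta P^\top$, where P selects at most 2k coordinates and Δ is bounded. The Woodbury identity gives

$$H'^{-1}=H^{-1}-H^{-1}P\,(I+\Delta P^\top H^{-1}P)^{-1}\Delta P^\top H^{-1}.$$

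The small inverse equals $I-\Delta P^\top H'^{-1}P$, so it is bounded and errors grow by only a constant factor. Each required score thus follows from H^{−1} and H^{−1}c in O(1) operations. ∎

### Proof for Lemma 1: Simulation

Choose w ∈ S with |w| < 1. We use only the weights ±1 and w. Negating all weights preserves f and negates the goodness of rated vertices. So we may assume w ≥ 0, negating the inputs of the outputs if necessary. Choose a power of two κ with (1 − w)κ ≥ 64.

The network consists of *items*, which only receive ratings, and *raters*, which give one or two. We allow rational numbers of raters for now and clear denominators in Step 4.

*Step 1: links.* The *pull* of a rater u on an item v is 4(g(v) − W(u, v)f(u)). Equation (1) says that the pulls on each item sum to zero. Write g = g(v), g′ = g(v′) and $\tilde g=g-w$. For σ = ±1, equation (2) gives:

| Type | Ratings of v, v′ | Pull on v | Pull on v′ |
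|---|---|---|---|
| 1 | σ, none | $2g-2\sigma$ | none |
| 2 | 1, σ | $3g-2-\sigma g'$ | $3g'-2\sigma-\sigma g$ |
| 3 | w, −σ | $4g-3w+w\lvert\tilde g\rvert+w\sigma g'$ | $3g'+3\sigma-\sigma\lvert\tilde g\rvert$ |

Define the *signal* of v as $\pi(v)=|\tilde g|+w\tilde g$. One rater of type 3 together with w raters of type 2 exerts the pulls

$$(4+3w)g-5w+w|\tilde g|\quad\text{on }v,$$

$$(3+3w)g'+\sigma(3-2w-w^2)-\sigma\pi(v)\quad\text{on }v'.$$

The first does not involve g′. A *link* of strength μ from v to v′ consists of |μ| such groups with σ = sign μ.

*Step 2: items.* Let K = κℓ. Consider an item whose incoming links, and whose outgoing links, each have total absolute strength at most ℓ. Make the outgoing total exactly ℓ by a link to a fresh dummy item. The link pulls then sum to

$$Ag+B+\ell w|\tilde g|-\sum_u\mu_u\pi(u),\qquad 0\le A\le13\ell,\quad |B|\le8\ell .$$

Raters of type 1 can add any A′g + B′ with |B′| ≤ A′. Put D = (1 + w)K − ℓw ≥ K. For any c with |c| ≤ (1 − w)K/2, take A′ = D − A and B′ = −Dw − c − B. This is allowed because (1 − w)D ≥ |c| + 32ℓ. The item's equation becomes

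$$D\tilde g+\ell w|\tilde g|=I,\qquad I=c+\sum_u\mu_u\pi(u).\tag{3}$$

The left side is strictly increasing in $\tilde g$. Solving for each sign of I gives

$$\pi=\frac{I_++\beta I_-}{K},\qquad \beta=\frac{(1-w)\kappa}{(1+w)\kappa-2w}>0.$$

An output is an item with no outgoing links and no dummy. For it take A′ = K − A and B′ = −c − B, so that its equation is Kg = I.

*Step 3: gates.* If all earlier values lie in [−1, 1], then $|I_v|\le\ell_v$, and so $0\le o_v\le1$. Represent gate v by two items v₁ and v₂ with inputs $I_v$ and $I_v+\ell_v\ge0$. Then

$$\frac{\pi(v_1)+\beta\pi(v_2)-\beta/\kappa}{1+\beta}=\frac{(I_v)_+}{K_v}=o_v .$$

A wire of coefficient a leaving v is therefore realized, at each item of its head, by links of strengths a/(1 + β) and aβ/(1 + β) and a change of at most |a| in c.

Represent a switch by one item with c = (1 − w)K/2, and define its value as π − (1 − w)/2. Its wires are realized by links of strength a, again with a change in c. The load condition keeps all strength totals within $\ell_v$, and the constants of gates and outputs within $2\ell_v$. So Step 2 applies.

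*Step 4: switch edges.* All multiplicities have a common denominator Q₀ that depends only on w and κ. Multiplying them by Q₀ preserves the equations and gives a WSN with $O(\sum\ell_v)$ edges.

A switch item v has a type 1 rater u with rating +1, since its B′ is negative. Add an edge of weight +1 from u to the paired output v′. This is the switch edge. It affects only the item equations at v and v′.

If the edge is deleted, those equations are as in Step 2. The switch has value 0, and f(u) = (1 + g(v))/2 ≥ 1/2.

If the edge is present, u has type 2. The right side of (3) at v becomes c − (g − g′)/Q₀, which is positive. The switch then has value −(g − g′)/(Q₀K_v), of magnitude at most 1.

Induction along the circuit now shows that every gate has its intended value and that all inputs satisfy $|I_v|\le\ell_v$. This proves claims 1 and 2. Finally, for a present edge, the new pull on v′ has magnitude at most 6, so

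$$g\ge w+\frac{1-w}{4}-\frac2{K_v}\ge\frac7{32},\qquad |g'|\le\frac{\ell_{v'}+6}{K_{v'}}\le\frac7{64}.$$

Thus g − g′ > 1/10, and Q = 10Q₀ works. ∎

### Proof for Lemma 2: Trace test

A chain of gates starting from the constant 1 produces the values $p_a=K^{-a}$. Feed $p_{di-1}$ to source i, which then has value Λ^{−i}. Add a second chain of dh gates whose gate number dj also receives sink j. Its last value is $p_{T+1}\xi_0$, where

$$\xi_0=X/\Lambda^{h-1}\in[0,1],\qquad X=\sum_{i,j}M_{ij}\Lambda^{j-i-1}.$$

The terms with j > i are integers. The others sum to some X′ ≤ 1/4, so X′ = dist(X, ℤ). If tr M > 0 then X′ ≥ 1/Λ. Otherwise X′ ≤ 1/(4Λ).

On [0, 1] let φ(ξ) = 2ξ − 2(2ξ − 1)₊ = 2 dist(ξ, ℤ). By induction, its J-th iterate is 2 dist(2^{J−1}ξ, ℤ). Suppose a linear form Z equals $p_a\xi$. Add gates A and B with inputs 2Z and $2Z-p_a$. Then $A-2B=p_{a+1}\varphi(\xi)$, which serves as the next Z.

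After J = 1 + (h − 1) log Λ steps we have $Z=2p_aX'$ with a = T + 1 + J. Put

$$Y=Z-p_{a+d}=p_a(2X'-1/\Lambda).$$

This is at least $p_a/\Lambda$ if tr M > 0, and at most $-p_a/(2\Lambda)$ otherwise. ∎

### Proof for Lemma 3: Walks

Let B = 2^{b/r}. View x and y as r-tuples of integers in [0, B). Let $L_i$ be the number of steps that read a bit of $x_i$ or $y_i$.

A vertex records its layer, a program state, integer registers $\rho_1,\dots,\rho_r\in[0,(L+1)B)$, and an integer checksum $\chi\in[0,LB^2]$. The arcs are the following moves, whenever they stay within these ranges.

- A step that reads z follows a program transition and keeps its label.
- A step that reads $x_i$ or $y_i$, after p earlier such steps, guesses an integer y′ ∈ [0, B). It requires $x'=\rho_i-py'\in[0,B)$, and follows a transition consistent with $(x_i,y_i)=(x',y')$. It adds y′ to $\rho_i$ and y′² to χ.
- After the program come r closing steps. Closing step i guesses an integer $\bar y_i\in[0,B)$. It subtracts $L_i\bar y_i$ from $\rho_i$ and $L_i\bar y_i^2$ from χ.

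The vertices src(x) and snk(x) have ρ = x and χ = 0, with the start and accepting states respectively. There are $B^{r+2}2^{o(N)}$ vertices. An arc is determined by either endpoint, a guess and a transition, so all degrees are O(sB).

If (x, y, z) is accepted, always guessing $y_i$ gives the required path. Conversely, take such a path, and let $y_{i,1},\dots,y_{i,L_i}$ be its guesses while reading block i. The registers return to x, so $\sum_py_{i,p}=L_i\bar y_i$. The checksum returns to 0, so

$$0=\sum_i\Big(\sum_py_{i,p}^2-L_i\bar y_i^2\Big)=\sum_{i,p}(y_{i,p}-\bar y_i)^2 .$$

Hence every guess for block i equals $\bar y_i$, and every x′ computed for it equals $x_i$. The program therefore accepts $(x,\bar y,z)$. ∎

### Proof for Theorem 2: Recomputation

Suppose such an algorithm exists. We may assume η < 1, and η < δ in case (b), so that its time bound dominates the cost of building its input. Taking majorities over O(N) runs makes all answers that we use correct with high probability.

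Take a branching program of size $s=2^{o(\sqrt N)}$, adding O(1) unused variables as needed for divisibility. Our circuits have *ordinary* nodes with a common denominator K, and O(N) *hub* gates with a common denominator $K_*$. Both are powers of two, just large enough for Lemma 1.

*Deletions choose an assignment.* Let z consist of k groups of b variables. For each group and each assignment to it, create a switch, its output, a gate of value 1/K, and a *selector* gate. The selector's input is the gate of value 1/K plus Q times the switch. By Lemma 1, the selector has value K^{−2} if the switch edge is deleted, and 0 otherwise.

For each literal λ of z, a hub $H_\lambda$ sums the selectors in its group whose assignments make λ true. We consult only sets F that contain one switch edge from each group. These sets correspond to the assignments z, and

$$H_\lambda=K^{-2}K_*^{-1}\ \text{ if }\lambda\text{ is true},\qquad H_\lambda=0\ \text{ otherwise}.$$

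All outputs will have the same input I. The prediction for an edge of F then has the sign of I and magnitude at least |I|/(2K). For k = 0, use one unpaired output, and query it from the tail of a separate edge of weight +1. That tail has fairness 1.

*Case (a).* Let N = (k + 1)b, and call the remaining variables y. Acceptance is one entry of a Boolean product of L transition matrices. Balanced multiplication computes it from the literals with ORs and binary ANDs, in size $s^{O(1)}$ and depth d = O(log s).

Make one copy of this computation for each y, representing false by 0 and true by a positive value. A literal of y is a gate of value 0 or 1/K, and a literal of z is its hub. An OR is a gate that sums its arguments. For an AND of α and α′, use gates with inputs α and α − α′, followed by a gate on their difference. Its value is min(α, α′)/K².

A hub H sums the results of all copies. It is 0 if no y is accepted with z, and otherwise at least $\theta=K^{-2d-2}K_*^{-2}$. A chain of 2d + 2 ordinary gates followed by two hubs produces θ. Set I = 2H − θ. Then |I| ≥ θ, and I > 0 exactly when z extends to an accepted assignment.

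Here $K=s^{O(1)}$ and $K_*=2^bs^{O(1)}$. So the WSN has $2^{b+o(N)}$ edges, and the consulted predictions have magnitude at least $2^{-2b-o(N)}$.

Pad with disjoint edges to $m=\lceil2^{(1+\gamma)b}\rceil$, where γ = η/(2k + 2). For large N these magnitudes exceed m^{−2}, so their signs must be reported correctly. This decides satisfiability in time $2^{(k+1-\eta/2)b+o(N)}$, contradicting Hypothesis 1.

*Case (b).* Let N = (k + 2)b, and call the remaining variables x and y. Apply Lemma 3 with r ≥ 10(k + 2)/η. Split the values of x into batches of size $h=2^{\lfloor\delta b\rfloor}$. We build one WSN for each batch $x^1,\dots,x^h$.

Create an ordinary gate for each vertex and each arc of the digraph. A vertex gate sums its incoming arc gates. An arc gate receives its tail, minus $H_{\neg\lambda}$ if the arc has label λ. The sources are src(x^i) and the sinks are snk(x^j).

Let $M_{ij}$ count the paths from source i to sink j whose labels are true under z. By Lemma 3, tr M > 0 exactly when some x in the batch and some y are accepted with z.

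Let Λ be the least power of K that is at least $K^2K_*$ and at least $4h\Delta^{s+r}$, where Δ ≥ 1 is the degree bound of Lemma 3. Then log Λ = 2^{o(N)}, and the entries of M sum to at most Λ/4.

Give source i the value Λ^{−i}. Since K ≥ Δ, every vertex gate has value at most $1/\Lambda\le K^{-2}K_*^{-1}$. So an arc with a false label has value 0, and every other arc passes on its tail's value divided by K. Thus Lemma 2 applies, with T twice the number of steps. Add hubs with inputs Y and −Y, and let I be their difference, which equals $Y/K_*$.

We can take $K=O(s2^{b/r})$ and $K_*=2^{(1+3/r)b+o(N)}$. The WSN has at most $2^{(1+4/r)b+o(N)}$ edges. The consulted predictions have magnitude greater than $2^{-t_0}$, where $t_0=h2^{o(N)}$.

Pad to $m=\lceil2^{(1+5/r)b}\rceil$ edges. Then m^δ ≥ t₀ for large N, so the algorithm reveals, for every z, whether tr M > 0. Over all batches it decides satisfiability in time

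$$2^{(1-\delta)b+o(N)}\,m^{k+1+\delta-\eta}\le2^{(k+2-\eta/2)b+o(N)}.$$

This contradicts Hypothesis 1. ∎

### Proof for Theorem 3: Streaming

We use the theorem that deciding whether two subsets of an a-element set intersect needs Ω(a) bits of randomized communication, with any number of rounds [21]. We may assume that n is large.

*A simulation with few vertices.* Let $d=2^{2j+1}-2^{j+1}+1$ and $d'=2^{2j+1}+2^{j+1}+1$, with j maximal subject to d′ ≤ n/5. Then K = dd′ − 1 = 2^{4j+2} is a power of two, d = Θ(n), and K = Θ(n²).

Given disjoint sets P and P′ of earlier items, create an item v and two raters. One rates v with −1 and the items of P with 0. The other rates v with +1 and the items of P′ with 0.

Using edges of weight 0, pad each such rater to out-degree d and each such item to in-degree d′. The padding uses d shared items rated only with 0, whose goodness is 0, and d′ shared raters. It is possible whenever fewer than d − 2 other vertices are used. Equations (1)–(2) give

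$$d'g(v)=\frac{2g(v)+\Sigma}{2d},\quad\text{so}\quad g(v)=\frac{\Sigma}{2K},\qquad\text{where }\Sigma=\sum_P|g|-\sum_{P'}|g| .$$

Now take a circuit without switches, with all denominators K, constants in {0, 1}, and coefficients of magnitude at most 4. Split a gate's input by the signs of its coefficients as I = I′ − I″, with I′, I″ ≥ 0. Create items v₀, v₁, v₂ with Σ equal to I, I′, I″. Then

$$|g(v_0)|+|g(v_1)|-|g(v_2)|=I_+/K .$$

Four copies of each item supply the coefficients, and an output needs one item. Constants come from an item of in-degree d′ whose only nonzero rating is +1, from a rater with no other edge. Its goodness is 1/(2d′ − 1), which scales all values by that factor. So each gate costs O(1) vertices.

*The reduction.* Let ν = ⌊cn⌋ and h = ⌊ct/log² n⌋ for a small constant c, and take C ≥ 1/c. Alice and Bob hold matrices $A,B\in\{0,1\}^{h\times\nu}$. Use h sources, ν middle gates and h sinks. Middle gate v sums the sources i with $A_{iv}=1$. Sink j sums the middle gates v with $B_{jv}=1$.

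Lemma 2 applies with $M=AB^\top$, T = 2 and Λ = K² ≥ 4n³. Feed Y to an output, and query it from a vertex of fairness 1. The prediction is positive exactly when A and B share a 1. Its magnitude is at least $2^{-O(h\log^2n)}$. For small c this exceeds 2^{−t}, and the ν + O(h log n) gates fit into n vertices.

The raters of middle gates, and the padding of source items, depend only on A. The raters of sinks, and the padding of middle items, depend only on B. All other edges are fixed. The players can therefore simulate p passes with O(pb) bits of communication. Hence pb = Ω(hν) = Ω(nt/log² n). ∎
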